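# Unilateral Coverability Suffices for Model-Free Learning in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium of a zero-sum Markov game is certified by unilateral deviations alone. Nevertheless, known online guarantees for learning an unexploitable policy with value-function approximation depend on what the two players can reach *jointly*. We show that it is enough to bound the *unilateral coverability* $C$, the largest coverability of an MDP obtained by fixing one player's policy. Given Bellman-complete value classes with at most $N$ functions per step, our algorithm, FG-Duel, finds a Markov policy that is $\epsilon$-optimal against every opponent in $\tilde O(CH^5\log^2N/\epsilon^2)$ episodes, where $H$ is the horizon. It uses no model class. In game trees, $C$ is roughly the square root of its joint counterpart. There are also games with $C\le4$ in which optimism against an exact best response fails for exponentially many episodes. The algorithm transfers two ideas from Feel-Good Thompson sampling for dueling bandits: a Feel-Good term measured relative to the actions played, and a duel between two independently sampled hypotheses. We also prove that the analogous statement for multi-player general-sum games is false.

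## 1 Introduction

In single-agent reinforcement learning, offline and online learning are governed by closely related quantities. Offline learning needs data that cover the relevant policies. Xie et al. (2023) showed that, under Bellman completeness, online learning only needs a covering distribution to *exist*. This property is called coverability.

For zero-sum Markov games, the offline side is well understood. The data need not cover all pairs of policies. It is enough to cover the pairs in which one player is at equilibrium and the other deviates (Cui and Du, 2022; Zhang et al., 2023).

The online theory of value-function approximation has no such counterpart. Its general algorithms choose an optimistic hypothesis for one player and let an exploiter respond to that choice (Jin et al., 2022; Huang et al., 2022; Xiong et al., 2022). The two policies therefore change together, and the resulting complexity measures range over pairs of policies. The difference can be large. A game tree with $K$ moves per turn and depth $H$ has $K^H$ leaves, but only about $K^{H/2}$ remain reachable once one player's pure strategy is fixed (Knuth and Moore, 1975). To our knowledge, unilateral guarantees are available only with a class of *models* (Foster et al., 2023), or against a prescribed finite class of opponents (Wang et al., 2023). This leaves the following question:

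> *Can value functions alone learn an unexploitable policy at a cost that depends only on what each player can reach unilaterally?*

We show that they can. Our starting point is the dueling-bandit algorithm of Li, Zhao and Gu (2024). It draws its two arms from *independent* posterior samples, so that each sample can be analyzed with the other held fixed. In a game, holding the other sample fixed leaves a single-agent MDP. Our contributions are the following.

- We design FG-Duel and prove that it finds an $\epsilon$-optimal Markov policy in $\tilde O(CH^5\log^2N/\epsilon^2)$ episodes. The dependence on $C$ and $\epsilon$ is optimal up to logarithms. In low-rank games with unknown features, the bound is linear in the sum of the two action counts rather than in their product.
- We show that a polynomial bound also holds under exactly the completeness assumption of Xiong et al. (2022).
- Against an uncontrolled opponent, we obtain $\tilde O(\sqrt{C_1H^3T}\log N)$ regret, where $C_1$ measures only the learner's own reach.
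- We give three exponential lower bounds. They concern optimism against a best response, learning without a best-response class, and general-sum games.

All results are statistical. The algorithms enumerate the function class.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Putting a distribution in place of an action means taking the expectation over that action. The symbol $\tilde O$ hides polylogarithmic factors in $C,H,T,1/\epsilon,1/\delta$ and $\log N$.

**Table 1.** Online guarantees for Markov games with general function approximation.

| Work | Learner is given | Exploration measure | Protects against |
|---|---|---|---|
| Jin et al. (2022); Xiong et al. (2022) | value classes | joint | all opponents |
| DOPMD (Wang et al., 2023) | value and policy classes | unilateral | opponents in the given class |
| Foster et al. (2023) | model class | unilateral | all opponents |
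| **FG-Duel (this work)** | value classes | unilateral | all opponents |

## 2 Related Work

**Zero-sum games with function approximation.** Jin et al. (2022) and Huang et al. (2022) extended optimistic elimination to games, and Xiong et al. (2022) gave a posterior-sampling version. Low-rank games were studied by Ni et al. (2023), whose general bounds depend on the number of joint actions. Linear games use features of the joint action, including in the recent work arXiv:2612.45316. These measures are not always larger than ours, since known linear features can describe very many actions. However, the eluder-type measures can be exponentially larger (Theorem 5.2).

**Avoiding joint actions.** V-learning (Bai et al., 2020) and its extensions to marginal value functions (Cui et al., 2023; Wang et al., 2023; Dai et al., 2024) remove the product of the action counts. Their guarantees against unrestricted deviations need a bounded number of states, or a structural condition that holds across all joint policies. Foster et al. (2023) bounded the decision-estimation coefficient of a class of Markov games by those of the induced single-agent classes. Huang et al. (2024) obtained a related result for mean-field games by repeatedly halving a model class. These two works are the closest to ours in spirit, and both estimate transitions.

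**Independent samples and Feel-Good exploration.** Feel-Good Thompson sampling and its decoupling argument are due to Zhang (2022). Li, Zhao and Gu (2024) combined a relative Feel-Good term with independent arms, and this is the combination we use. Two independent hypotheses also appear in query by committee (Freund et al., 1997) and in single-agent reinforcement learning (Agarwal and Zhang, 2022). Our median step follows the halving algorithm (Littlestone, 1988). Our best-response routine is GOLF (Jin et al., 2021), with the analysis of Xie et al. (2023).

## 3 Problem Setting

**Zero-sum Markov games.** An episode has $H$ steps and begins at a fixed state $s_1$. The state sets are finite, and their sizes appear in no bound. At step $h$, the max-player and the min-player simultaneously choose $a_h\in[A]$ and $b_h\in[B]$. The reward $r_h\in[0,1]$ and the next state are drawn from an unknown law that depends on $z_h=(s_h,a_h,b_h)$. The total reward of an episode is at most $1$.

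For Markov policies $\mu$ and $\nu$, let $V^{\mu,\nu}$ be the expected total reward and let $d_h^{\mu,\nu}$ be the law of $z_h$. Set $V^{\mu,\dagger}=\min_\nu V^{\mu,\nu}$ and $V^*=\max_\mu V^{\mu,\dagger}$. Since $\mu$ is Markov, a history-dependent opponent cannot do better than $V^{\mu,\dagger}$.

**Unilateral coverability.** Define

$$C_1=\max_h\sup_\nu\sum_z\sup_\mu d_h^{\mu,\nu}(z),\qquad C_2=\max_h\sup_\mu\sum_z\sup_\nu d_h^{\mu,\nu}(z).$$

Let $C$ be a known upper bound on $\max\{C_1,C_2\}$. The joint counterpart is $C_{\rm joint}=\max_h\sum_z\sup_{\mu,\nu}d_h^{\mu,\nu}(z)$.

**Value classes.** For a function $u(s,a,b)$, let $V_u(s)$ be the value of the matrix game $u(s,\cdot,\cdot)$. Let $(\mu_u(s),\nu_u(s))$ be a saddle point of this game, selected by a fixed rule. A tuple $f=(f_1,\dots,f_H)$ thus defines Markov policies $\mu_f$ and $\nu_f$. The minimax backup and the best-response backup are

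$$(\mathcal T_hu)(z)=\mathbb E[r_h+V_u(s_{h+1})\mid z_h=z],$$

$$(\mathcal T^\mu_hw)(s,b)=\mathbb E\big[r_h+\min_{b'}w(s_{h+1},b')\bigm| s_h=s,\ a_h\sim\mu_h(s),\ b_h=b\big].$$

The minimax $Q$-function satisfies $Q_h^*=\mathcal T_hQ_{h+1}^*$ with $Q^*_{H+1}=0$.

Each class below is known to the learner and is a product over the steps. Each factor has at most $N$ functions, where $N\ge2$, with values in $[0,1]$. The factor at step $H+1$ is $\{0\}$. The tolerance $\zeta\ge0$ allows infinite classes to be replaced by nets.

**Assumption 3.1 (Minimax completeness).** There is a class $\mathcal F=\prod_h\mathcal F_h$ such that, for all $h$ and $u\in\mathcal F_{h+1}$, some member of $\mathcal F_h$ is within $\zeta$ of $\mathcal T_hu$ in sup norm.

**Assumption 3.2 (Best-response completeness on a policy set $\Pi$).** For each $\mu\in\Pi$ there is a class $\mathcal G^\mu=\prod_h\mathcal G_h^\mu$ of functions of $(s,b)$ such that, for all $h$ and $w\in\mathcal G_{h+1}^\mu$, some member of $\mathcal G_h^\mu$ is within $\zeta$ of $\mathcal T_h^\mu w$ in sup norm.

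The second assumption is the usual single-agent condition for the MDP that the opponent of $\mu$ faces. We use it for two policy sets:

- $\Pi_{\mathcal F}=\{\mu_f:f\in\mathcal F\}$;
- $\Pi_{\rm med}$, the policies $\mu_{\bar f}$ in which $\bar f$ is the pointwise lower median of a nonempty subset of $\mathcal F$.

Write $e_h^f=f_h-\mathcal T_hf_{h+1}$ for the Bellman residual. Applying Assumption 3.1 backward from step $H$ gives $f^\circ\in\mathcal F$ with $\|e_h^{f^\circ}\|_\infty\le\zeta$ for all $h$. Backups are nonexpansive, so $\|f_h^\circ-Q_h^*\|_\infty\le H\zeta$.

**Learning Objective.** The learner controls both players for a number of episodes. It must return a Markov policy $\hat\mu$ with $V^{\hat\mu,\dagger}\ge V^*-\epsilon$. A second run with the roles exchanged, under the symmetric assumption, gives a pair with duality gap at most $2\epsilon$.

## 4 Algorithm Description

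We first fix the standard regression test. For $\mathcal F$, let $x_h=z_h$ and $W_w=V_w$. For $\mathcal G^\mu$, let $x_h=(s_h,b_h)$ and $W_w(s)=\min_bw(s,b)$. Given a set of episodes, put

$$\ell_h(u,w)=\sum_{\text{episodes}}\big(u(x_h)-r_h-W_w(s_{h+1})\big)^2 .$$

A hypothesis $f$ *passes* on these episodes if $\ell_h(f_h,f_{h+1})\le\min_u\ell_h(u,f_{h+1})+10\beta$ for every $h$. Here $u$ ranges over the $h$-th factor of the class.

**Algorithm 1: FG-Duel** (parameters $J,n,\beta,\eta$)

Set $\mathcal V_1=\mathcal F$. For phases $j=1,\dots,J$, as long as $\mathcal V_j\ne\varnothing$, let $p$ be uniform on $\mathcal V_j$ and do the following.

1. **Candidate.** Let $\bar f$ be the pointwise lower median of $\mathcal V_j$. Set $\mu=\mu_{\bar f}$ and $\bar\nu=\nu_{\bar f}$.
2. **Best response.** For $t=1,\dots,n$, choose $g^t\in\mathcal G^\mu$ minimizing $\min_bg_1(s_1,b)$ among the $g$ that pass on the preceding $t-1$ episodes of this step (arbitrarily if none passes). Play $\mu$ against $\nu^t_h(s)=\arg\min_bg_h^t(s,b)$. Let $\xi$ be uniform on $\nu^1,\dots,\nu^n$.
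3. **Feel-Good term.** Play $n$ episodes of $\mu$, each against a fresh $\nu\sim\xi$. Let $\hat v_j$ be the average return. Let $\widehat{\rm FG}(f)$ be the average of $\sum_h[V_{f_h}(s_h)-f_h(z_h)]$.
4. **Duels.** Play $n$ more episodes. For each, draw independently $f\sim p$, $g\sim p$, $\nu\sim\xi$, a uniform step $h\in[H]$ and a uniform opening $c\in\{1,2\}$. Then:
   - before step $h$, play $(\mu,\nu)$;
   - at step $h$, play $(\mu_f,\bar\nu)$ if $c=1$ and $(\mu,\nu)$ if $c=2$;
   - after step $h$, play $(\mu_f,\nu_g)$.
5. **Update.** Let $\mathcal V_{j+1}$ consist of the $f\in\mathcal V_j$ that pass on these duels and satisfy $\widehat{\rm FG}(f)\ge4\eta$.

Return the candidate $\mu$ from the phase with the largest $\hat v_j$.

**The Feel-Good term.** The quantity $\widehat{\rm FG}(f)$ measures how far the observed play falls short of the value of the game, according to $f$. Step 5 keeps only the hypotheses that claim room for improvement. The near-true hypothesis $f^\circ$ can be removed by this rule, but only when the candidate is already good.

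**Comparison with dueling bandits.** Li, Zhao and Gu (2024) favor a parameter when its best reward exceeds the reward it assigns to the other played arm. Our term $V_{f_h}(s_h)-f_h(z_h)$ is the minimax version of that difference. We apply it as a threshold, so the posterior stays uniform on a version space. The two independent samples, which select two arms in their setting, here control the two players.

**Comparison with exploiter-based algorithms.** An exploiter that responds to $\mu_f$ may refute $f$ at states where no other hypothesis is wrong. In FG-Duel, the exploiter responds only to the median. After the opening, a hypothesis faces an opponent that does not know which hypothesis was drawn. Evidence against one hypothesis is then also evidence against many others.

## 5 Main Results

For $\epsilon,\delta\in(0,1)$, put

$$\eta=\frac\epsilon{10},\qquad\beta=\log\frac{20HN^2J}{\delta},\qquad\alpha=\sqrt{\frac{88C\beta}{n}}.$$

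We require

$$n\ge3,\qquad 8H^2\alpha\sqrt{\log n}\le\eta.\tag{1}$$

**Theorem 5.1.** Let $J=\lceil4H\log N\rceil$, and let $n$ be the least integer satisfying (1). Suppose that Assumption 3.1 holds and that Assumption 3.2 holds on $\Pi_{\rm med}$, with $\zeta\le n^{-1/2}$. Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat\mu$ with $V^{\hat\mu,\dagger}\ge V^*-\epsilon$. The number of episodes is at most

$$3nJ=\tilde O\Big(\frac{CH^5\log^2N}{\epsilon^2}\Big).$$

The next theorem shows that optimism does not give this result, and that two of its hypotheses cannot be dropped.

**Theorem 5.2.**

(a) *Optimism against a best response.* For each $H\ge2$ there is a game with $C_1,C_2\le4$ and $C_{\rm joint}\ge2^H$ in which both assumptions hold for all Markov policies, with $\zeta=0$ and $N\le2^H$. Consider the rule that selects a passing $f$ of largest initial value and plays $\mu_f$ against an exact best response. For some tie-breaking, this rule has $V^*-V^{\mu_f,\dagger}\ge1/2$ in each of its first $2^{H-1}$ episodes.

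(b) *No best-response class.* For each $H\ge3$ there is a family of games with $C_{\rm joint}\le8$ that satisfy Assumption 3.1 with $\zeta=0$ and a common class of size $2$. Every algorithm using at most $2^{H-3}$ episodes has $\mathbb E[V^*-V^{\hat\mu,\dagger}]\ge1/5$ on some game in the family.

(c) *General-sum games.* In an $m$-player game, let $V_u(s)$ be the payoff vector of a welfare-maximizing Nash equilibrium of $u(s,\cdot)$. There is a family of games with $H=2$, two actions per player and unilateral coverability at most $4$, with the following properties. Assumption 3.1 holds, and Assumption 3.2 holds for each player against all Markov product policies, with common classes and $\log N=O(m+\log(1/\zeta))$ for any $\zeta\in(0,1)$. Yet finding a Markov $\epsilon_0$-Nash equilibrium with probability $0.9$ takes $2^{\Omega(m)}$ episodes, for an absolute constant $\epsilon_0>0$.

**Remark 5.3 (Game trees).** Suppose that the players alternate, with $K$ moves per turn and arbitrary chance moves. The idle player's action is ignored. Each player makes at most $\lfloor H/2\rfloor$ moves before any given step. Comparing with the uniform policy gives $C_1,C_2\le K^{\lfloor H/2\rfloor+1}$. If states record the history, then $C_{\rm joint}=K^{H+1}$. Theorem 5.1 thus gives the square-root saving of best-case alpha-beta search, with unknown stochastic dynamics and no resets.

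**Remark 5.4 (Low-rank games).** Suppose that $r_h\in[0,1/H]$. Suppose also that the transition law and the mean reward at each step are linear in an unknown $d$-dimensional feature map from a finite set $\Phi$.

The laws of $s_h$ span a space of dimension at most $d$. Each is therefore a combination of $d$ of them with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Hence $C_1\le dA$ and $C_2\le dB$, whereas $C_{\rm joint}\ge AB$.

Let $\mathcal F_h$ be a $\zeta$-net, chosen from within the set, of the functions that are linear in some $\phi\in\Phi$ and take values in $[0,(H-h+1)/H]$. Let $\mathcal G_h^\mu=\{u(\cdot,\mu_h,\cdot):u\in\mathcal F_h\}$. Both assumptions then hold for all Markov policies, with $N\le|\Phi|(3/\zeta)^d$. The sample complexity is

$$\tilde O\big(d(A+B)H^5(d+\log|\Phi|)^2/\epsilon^2\big).$$

**Remark 5.5 (Tightness).** A $C$-armed bandit already requires $\Omega(C/\epsilon^2)$ episodes with $N=O(C)$ (Mannor and Tsitsiklis, 2004). We do not know whether the second factor of $\log N$ is necessary, and we have not optimized the power of $H$.

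## 6 Extensions to Proper Policies and Arbitrary Opponents

**Proper policies.** Xiong et al. (2022) assume that, for all $f\in\mathcal F$ and $u\in\mathcal F_{h+1}$, the class $\mathcal F_h$ contains

$$z\mapsto\mathbb E\big[r_h+\min_bu(s_{h+1},\mu_{f_{h+1}},b)\bigm| z_h=z\big].$$

Taking $f_{h+1}=u$ gives Assumption 3.1. Taking $\mathcal G_h^\mu=\{u(\cdot,\mu_h,\cdot):u\in\mathcal F_h\}$ gives Assumption 3.2, but only on $\Pi_{\mathcal F}$. Two changes to Algorithm 1 keep the candidate in this set.

- In step 1, draw $H$ independent samples from $p$, and let $\bar f_h$ be the $h$-th component of the $h$-th sample. Then $\bar f\in\mathcal F$, because $\mathcal F$ is a product.
- In step 4, use the opening $(\mu_f,\nu_g)$ for $c=1$ and $(\mu_f,\nu)$ for $c=2$.

**Theorem 6.1.** Let $\kappa=\eta^2/(CH^2)$ and $J=\lceil(H\log N+\log(2/\delta))/\kappa\rceil$. Let $n$ be the least integer satisfying (1) and $4H\alpha\le\kappa$. Suppose that Assumption 3.1 holds and that Assumption 3.2 holds on $\Pi_{\mathcal F}$, with $\zeta\le n^{-1/2}$. Then, with probability at least $1-\delta$, the modified algorithm returns $\hat\mu\in\Pi_{\mathcal F}$ with $V^{\hat\mu,\dagger}\ge V^*-\epsilon$. It uses $\tilde O(C^4H^9\log^2N/\epsilon^6)$ episodes.

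**Arbitrary opponents.** Now suppose that an adversary chooses a Markov policy $\nu^t$ for episode $t$. It may use all earlier episodes, but not the learner's current random draw. The learner observes the adversary's actions.

Let $\mathcal U_t$ be the set of $f\in\mathcal F$ that pass on the first $i$ episodes for every $i<t$. The learner plays $\mu_{f^t}$, where

$$f^t\sim p_t,\qquad p_t(f)\propto\mathbf 1\{f\in\mathcal U_t\}\exp\big(\lambda(t-1)V_{f_1}(s_1)\big).$$

If $\mathcal U_t$ is empty, $p_t$ is arbitrary.

**Theorem 6.2.** Suppose that Assumption 3.1 holds with $\zeta\le T^{-1/2}$. With $\beta=\log(3HN^2T)$ and $\lambda=(C_1HT)^{-1/2}$,

$$\mathbb E\sum_{t=1}^T\big(V^*-V^{\mu_{f^t},\nu^t}\big)=\tilde O\big(\sqrt{C_1H^3T}\,\log N\big).$$

This bound involves neither $C_2$ nor $B$, and it needs no best-response class.

## 7 Overview of Proof

The usual analysis of optimism shows that past data eventually cover the current policy. That argument costs $C_{\rm joint}$ when both players keep changing. We instead show that every phase removes a constant fraction of the hypotheses, using only the data of that phase.

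### 7.1 Gap Decomposition

Fix a phase. Write $V^{\mu,\xi}=\mathbb E_{\nu\sim\xi}V^{\mu,\nu}$ and

$${\rm FG}(f)=\mathbb E^{\mu,\xi}\sum_h\big[V_{f_h}(s_h)-f_h(z_h)\big].$$

Telescoping gives ${\rm FG}(Q^*)=V^*-V^{\mu,\xi}$.

**Challenge 1: Relating the claimed gap to a disagreement.** The saddle-point property of $\bar f$ gives $\bar f_h(s,\mu_f,\bar\nu)\le\bar f_h(s,\mu,\nu)$ for all $f$ and $\nu$. Also $V_{f_h}(s)\le f_h(s,\mu_f,\bar\nu)$. Therefore

$$V_{f_h}(s)-f_h(s,\mu,\nu)\le(f_h-\bar f_h)_+(s,\mu_f,\bar\nu)+(\bar f_h-f_h)_+(s,\mu,\nu),\tag{2}$$

where positive parts are taken before averaging over actions. The two terms correspond to the two openings in step 4.

**Challenge 2: Testing a disagreement at unilateral cost.** The median need not satisfy any Bellman equation, even approximately. However, a hypothesis above the median at some point is above half of the hypotheses there. We may therefore replace $\bar f$ in (2) by an independent sample $g$. Two hypotheses can be compared by the classical inequality

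$$V_{f_h}(s)-V_{g_h}(s)\le(f_h-g_h)(s,\mu_f,\nu_g),\tag{3}$$

which holds because $\mu_f$ guarantees at least $V_{f_h}$ in $f_h$ and $\nu_g$ concedes at most $V_{g_h}$ in $g_h$.

Iterating (3) bounds $f_h-g_h$ by the residuals of $f$ and $g$ along their duel. Given $g$, varying $f$ moves only the max-player. Given $f$, varying $g$ moves only the min-player. By independence, neither conditioning changes the law of the other sample. Each residual can thus be decoupled in a single-agent MDP.

### 7.2 Counting Analysis

The first lemma collects the statistical guarantees. Lemmas 7.1, 7.2 and 7.4 apply to both versions of Algorithm 1.

**Lemma 7.1.** Assume (1) and $\zeta\le n^{-1/2}$. Given the earlier phases and the candidate, the following hold with probability at least $1-\delta/(2J)$.

1. $V^{\mu,\xi}\le V^{\mu,\dagger}+\eta$.
2. $|\hat v_j-V^{\mu,\xi}|\le\eta$, and $|\widehat{\rm FG}(f)-{\rm FG}(f)|\le\eta$ for all $f\in\mathcal F$.
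3. The hypothesis $f^\circ$ passes on the duels. Every $f$ that passes satisfies $\sum_zD_l(z)e_l^f(z)^2\le88\beta/n$ for all $l$, where $D_l$ is the law of $z_l$ in a duel.

We call a phase *regular* if these statements hold. Let $\mathcal W=\mathcal V_{j+1}$ be the set of survivors. Holding $\mathcal W$ fixed and taking expectations over a fresh duel, define

$${\rm Dis}=\sum_{h=1}^H\sum_{c=1}^2\mathbb E\big[\mathbf 1\{f,g\in\mathcal W\}\,(f_h-g_h)_+(z_h)\bigm|h,c\big].$$

**Lemma 7.2 (Survivors agree).** In a regular phase, ${\rm Dis}\le4H^2\alpha$.

Survivors also claim a large gap. By (2), this is impossible when they form a large majority.

**Lemma 7.3 (Shrinkage).** In a regular phase with the median candidate, $|\mathcal V_{j+1}|<\frac34|\mathcal V_j|$.

The version space therefore becomes empty. The last lemma explains why that is the desired outcome.

**Lemma 7.4.** If all phases are regular and $f^\circ$ is removed in one of them, then $V^{\hat\mu,\dagger}\ge V^*-\epsilon$.

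## 8 Conclusion

Under Bellman completeness, a zero-sum Markov game can be solved from value functions at a cost linear in its unilateral coverability. The main step is to test hypotheses in duels between independent samples, which makes each player's exploration a single-agent problem. Unlike its model-based counterpart, the result does not extend to multi-player general-sum games. The optimal dependence on $H$ and $\log N$ remains open, as does the optimal rate when best responses are available only for $\Pi_{\mathcal F}$.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 5.1

By Lemma 7.1, all phases are regular with probability at least $1-\delta/2$. On this event, Lemma 7.3 shows that the version space is empty after at most $J$ phases, because $(3/4)^JN^H<1$. In particular $f^\circ$ is removed, and Lemma 7.4 applies. Condition (1) holds with $n=\tilde O(CH^4\log N/\epsilon^2)$, and each phase uses $3n$ episodes. ∎

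### A.2 Proof of Theorem 5.2

**Part (a).** Consider a pursuit game. The state at step $h$ is either a bit string of length $h-1$ or the absorbing state *escaped*. At each step $h<H$, both players choose a bit. If the bits agree, that bit is appended to the string. Otherwise the max-player escapes. The only reward is paid at step $H$. It is $1$ at the escaped state and $0$ at every string. Thus $V^*=1-2^{1-H}\ge1/2$.

Fix $\nu$. The largest probability of reaching a string $y$ is $\prod_l\nu(y_l\mid y_{<l})$, and these numbers sum to $1$ over the strings of a given length. Counting the escaped state and the current action gives $C_1\le4$. By symmetry, $C_2\le4$. Jointly, each string can be reached with certainty, so $C_{\rm joint}\ge2^H$.

For $x\in\{0,1\}^{H-1}$, let game $x$ be the variant in which string $x$ also pays $1$. Let $f^x$ be its minimax $Q$-function. Let $\mathcal F_h$ contain $Q_h^*$ and all $f_h^x$. Form $\mathcal G_h^\mu$ in the same way from the best-response $Q$-functions of these games. All the games have the same backups before step $H$, so both assumptions hold exactly.

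Each $f^x$ has the largest possible initial value, namely $1$. To guarantee this value, $\mu_{f^x}$ must spell out $x$. The best response then matches every bit, and the true reward is $0$. Transitions are deterministic, and the residual of $f^x$ is the indicator of the final string $x$. Hence $f^x$ has zero regression loss until $x$ is visited. The rule can therefore select the $2^{H-1}$ hypotheses $f^x$ one after another.

Along this sequence, each residual vanishes on all earlier episodes and equals $1$ on its own. So the Bellman eluder dimension over these policy pairs is also at least $2^{H-1}$.

**Part (b).** Let $A=B=2$. Draw $x\in\{0,1\}^{H-1}$ and $\sigma\in\{0,1\}$ uniformly. At each step $2\le h\le H-1$ there are $2M$ states, split uniformly at random into an *on* half and an *off* half. The initial state is on. Step $H$ has two states, labelled on and off.

From an on state, the action $b_h=x_h$ leads to a uniformly random on state. In every other case, the next state is a uniformly random off state. The only reward is paid at step $H$. It is $1$ at the off state and $\mathbf 1\{a_H=\sigma\}$ at the on state.

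Every state law is a mixture of two fixed laws, so $C_{\rm joint}\le8$. Let $\mathcal F_H$ contain the two possible reward functions, and let $\mathcal F_h=\{1\}$ for $h<H$. Both reward functions have value $1$ at both states, so Assumption 3.1 holds. Moreover, $V^*-V^{\hat\mu,\dagger}=1-\hat\mu_H(\sigma\mid\text{on})$.

Compare $n$ episodes with a null process in which intermediate labels are drawn uniformly without replacement and the last state is always off. In the real process, a state not seen before has a uniformly random unused label, whichever half it belongs to. The two processes can therefore be coupled until an intermediate state repeats or the min-player spells out $x$.

The null process is independent of $(x,\sigma)$. So the coupling fails with probability at most $Hn^2/M+n2^{1-H}$, and the expected gap of the null output is $1/2$. For $n\le2^{H-3}$ and $M=20H4^H$, the real expected gap is at least $1/2-1/20-1/4=1/5$.

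**Part (c).** We use the following theorem of Rubinstein (2016). There is a constant $\epsilon_1>0$ such that any randomized algorithm that finds, with probability $2/3$, an $\epsilon_1$-Nash equilibrium of every $m$-player binary-action game with payoffs in $[0,1]$ makes $2^{\Omega(m)}$ payoff queries. After rounding and decreasing $\epsilon_1$, we may assume that payoffs lie on a fixed finite grid.

Given such a game $U$, draw $y\in\{0,1\}^m$ uniformly and define a Markov game as follows. At step 1, the joint action $\mathbf a$ leads to the state $s=U(\mathbf a)\in[0,1]^m$, with no reward. At step 2, every player receives $1$ if the joint action is $y$. Otherwise player $i$ receives $s_i$.

Each player makes two binary choices, so unilateral coverability is at most $4$. Let $\mathcal F_2$ contain the $2^m$ possible reward functions. Each has the all-ones vector as its welfare-maximizing equilibrium payoff, so $\mathcal F_1=\{\mathbf 1\}$ is complete. Against a fixed product policy, a player's marginal reward at step 2 is determined by $y$. At step 1, a marginal function consists of two numbers, so a grid of mesh $\zeta$ suffices. This verifies both assumptions.

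Let $\epsilon_0=\epsilon_1/2$, and suppose that an algorithm succeeds with probability $0.9$ in $n\le2^m/10$ episodes. Simulate it with the bonus at $y$ omitted, using $n$ queries to $U$. The simulation is independent of $y$, and it differs from the real run with probability at most $n2^{-m}$. By Markov's inequality, its output plays $y$ at step 2 with probability at most $\epsilon_0$, except with probability $2^{-m}/\epsilon_0$.

The bonus never lowers the payoff of a deviation. So, outside these exceptional events, the first step of a successful output is a $2\epsilon_0$-Nash equilibrium of $U$. For large $m$ this happens with probability at least $2/3$. Hence $n=2^{\Omega(m)}$. ∎

### A.3 Proof of Theorem 6.1

Fix a phase and condition on the earlier ones. Let $\gamma=1-p(\mathcal W)$ be the fraction of hypotheses removed. We claim that $\mathbb E\gamma\ge\kappa$.

Let $q_h$ be the law of $(s_h,b_h)$ under $(\mu,\xi)$. For $u\in\mathcal F_h$, define

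$$L_h^u(s,b)=\mathbb E_{f\sim p}\big[V_{f_h}(s)-f_h(s,\mu_u,b)\big]_+\in[0,1],$$

and set

$$X=\sum_h\mathbb E_{q_h}L_h^{\bar f_h},\qquad Y=\sum_h\mathbb E_{g\sim p}\mathbb E_{q_h}L_h^{g_h}.$$

In a regular phase, every survivor has ${\rm FG}(f)\ge3\eta$, so $X\ge3\eta(1-\gamma)$. Next, (3) and the inequality $V_{g_h}(s)\le g_h(s,\mu_g,b)$ give

$$\big[V_{f_h}(s)-f_h(s,\mu_g,b)\big]_+\le(f_h-g_h)_+(s,\mu_f,\nu_g)+(g_h-f_h)_+(s,\mu_g,b).$$

After exchanging the names $f$ and $g$ in the last term, the right side matches the two modified openings. Pairs that are not both in $\mathcal W$ have probability at most $2\gamma$. Thus, in a regular phase, Lemma 7.2 gives $Y\le2H\gamma+4H^2\alpha$.

Now fix $h$ and condition on $\bar f_1,\dots,\bar f_{h-1}$. These determine the function

$$\bar q(s,b)=\sup_\nu\mathbb P^{\mu,\nu}(s_h=s,b_h=b).$$

This function dominates $q_h$ and has sum at most $C$. The sample $\bar f_h$ still has the law of $g_h$ for $g\sim p$. Apply Lemma C.2 to the random pair $(q_h,L_h^{\bar f_h})$ and use $L^2\le L$. Removing the conditioning by Jensen's inequality and summing over $h$ by Cauchy–Schwarz gives

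$$\mathbb EX\le\sqrt{CH\,\mathbb EY}.$$

The phase is irregular with probability at most $\delta/(2J)\le\kappa$. We always have $X\ge0$ and $Y\le H$. If $\mathbb E\gamma<\kappa$, it follows that $\mathbb EY\le4H\kappa$, and so

$$3\eta(1-2\kappa)\le\mathbb EX\le\sqrt{4CH^2\kappa}=2\eta.$$

This is false because $\kappa\le1/100$, which proves the claim.

Regard the version space as staying empty once it is empty. Then $\mathbb E|\mathcal V_{J+1}|\le N^H(1-\kappa)^J\le\delta/2$. With probability at least $1-\delta$, the version space is emptied and all phases are regular. Lemma 7.4 gives the guarantee. Finally, $n=\tilde O(C^3H^6\log N/\epsilon^4)$ and $J=\tilde O(CH^3\log N/\epsilon^2)$. ∎

### A.4 Proof of Theorem 6.2

Let $\Gamma=88H\beta$ and $\Delta_f=V_{f_1}(s_1)-V_{f_1^\circ}(s_1)$. Define

$$R_t(f)=\sum_h\mathbb E_{f'\sim p_t}\mathbb E^{\mu_{f'},\nu^t}\big[e_h^f(z_h)^2\big]\le4H\le\Gamma.$$

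Work on the event of Lemma C.1, whose complement has probability at most $1/T$. On this event, for every $t\le T+1$, we have $f^\circ\in\mathcal U_t$, and $\sum_{i<t}R_i(f)\le\Gamma$ for all $f\in\mathcal U_t$.

Consider the potential

$$\Psi_t=\sum_{f\in\mathcal U_t}\exp\Big(\lambda(t-1)\Delta_f-\frac1\Gamma\sum_{i<t}R_i(f)\Big).$$

Its normalized summands lie between $p_t(f)/e$ and $e\,p_t(f)$. Since $e^{a-y}\le1+2a-y/2$ for $a,y\in[0,1]$,

$$\log\frac{\Psi_{t+1}}{\Psi_t}\le2e\lambda\,\mathbb E_{p_t}(\Delta_f)_+-\frac{\mathbb E_{p_t}R_t(f)}{2e\Gamma}.$$

We have $\Psi_1=|\mathcal F|$ and $\Psi_{T+1}\ge1/e$. With $\theta=1/(4e^2\Gamma\lambda)$, summing over $t$ gives

$$\theta\sum_t\mathbb E_{p_t}R_t(f)\le\frac{1+\log|\mathcal F|}{\lambda}+\sum_t\mathbb E_{p_t}(\Delta_f)_+.\tag{4}$$

The inequality $V_{f_h}(s)\le f_h(s,\mu_f,\nu^t)$ telescopes to $V_{f_1}(s_1)-V^{\mu_f,\nu^t}\le\sum_h\mathbb E^{\mu_f,\nu^t}e_h^f(z_h)$. Hence

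$$\begin{aligned}V^*-\mathbb E_{p_t}V^{\mu_f,\nu^t}&\le H\zeta-\mathbb E_{p_t}\Delta_f+\sqrt{C_1H\,\mathbb E_{p_t}R_t(f)}\\&\le H\zeta-\mathbb E_{p_t}\Delta_f+\theta\,\mathbb E_{p_t}R_t(f)+e^2C_1H\Gamma\lambda,\end{aligned}\tag{5}$$

where the first line uses Lemma C.2 with $\nu^t$ fixed, and the second uses the AM–GM inequality.

Because $f^\circ\in\mathcal U_t$, we have $p_t(f)\le\exp(\lambda(t-1)\Delta_f)$. For $t\ge2$, this gives

$$\mathbb E_{p_t}(\Delta_f)_-\le\frac{\log(|\mathcal F|T)}{\lambda(t-1)}+\frac1T.$$

Sum (5) over $t$ and apply (4), which cancels the terms $(\Delta_f)_+$. The failure event contributes at most $1$. The expected regret is therefore at most

$$TH\zeta+3+\frac{(1+\log T)\log(|\mathcal F|T)+1+\log|\mathcal F|}{\lambda}+e^2C_1H\Gamma\lambda T.$$

Substituting $\log|\mathcal F|\le H\log N$ and the value of $\lambda$ finishes the proof. ∎

## Appendix B. Proof of Lemmas in Section 7

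### B.1 Proof of Lemma 7.1

Condition (1) implies $\alpha\le1$. Also $\zeta\le\alpha$ and $4C/n\le\alpha^2\le\alpha$.

Apply Lemma C.1 to $\mathcal G^\mu$ in step 2 and to $\mathcal F$ in step 4. The duels are i.i.d. given $\mu$ and $\xi$, so the second application is item 3.

For item 1, construct $g^\circ\in\mathcal G^\mu$ by backward recursion, as we did for $f^\circ$. It always passes, so $\min_bg_1^t(s_1,b)\le V^{\mu,\dagger}+H\zeta$. Telescoping along $(\mu,\nu^t)$ gives

$$V^{\mu,\nu^t}-V^{\mu,\dagger}\le H\zeta+\sum_h\mathbb E^{\mu,\nu^t}\big|(g_h^t-\mathcal T_h^\mu g_{h+1}^t)(s_h,b_h)\big|.$$

With $\mu$ fixed, the laws of $(s_h,b_h)$ are dominated by one function whose sum is at most $C$. Averaging over $t$ and using Lemmas C.1 and C.3,

$$V^{\mu,\xi}-V^{\mu,\dagger}\le H\Big(\zeta+\frac{4C}n+\alpha\sqrt{2\log n}\Big)\le4H\alpha\sqrt{\log n}\le\eta.$$

For item 2, apply Hoeffding's inequality to the return and to the at most $HN$ variables $V_u(s_h)-u(z_h)\in[-1,1]$, where $u\in\mathcal F_h$. Each empirical mean is within $\sqrt{2\beta/n}\le\alpha$ of its expectation, except with probability $2e^{-\beta}$. The resulting errors are at most $H\alpha\le\eta$.

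The total failure probability is at most $(6HN^2+2HN+2)e^{-\beta}\le\delta/(2J)$. ∎

### B.2 Proof of Lemma 7.2

For every step $l$,

$$(f_l-g_l)(z)=e_l^f(z)-e_l^g(z)+\mathbb E\big[V_{f_{l+1}}(s_{l+1})-V_{g_{l+1}}(s_{l+1})\bigm|z_l=z\big].$$

After step $h$ the duel follows $(\mu_f,\nu_g)$. Repeated use of (3) therefore gives

$$(f_h-g_h)_+(z_h)\le\mathbb E\Big[\sum_{l\ge h}\big(|e_l^f(z_l)|+|e_l^g(z_l)|\big)\Bigm|z_h,f,g,h\Big].$$

Since $(h,c)$ is uniform on $2H$ values,

$${\rm Dis}\le2H\sum_{l=1}^H\Big(\mathbb E\big[\mathbf 1\{f\in\mathcal W\}|e_l^f(z_l)|\big]+\mathbb E\big[\mathbf 1\{g\in\mathcal W\}|e_l^g(z_l)|\big]\Big).\tag{6}$$

Consider the first expectation and condition on $\omega=(g,\nu,h,c)$. The min-player now follows a fixed Markov policy. The max-player follows a Markov policy determined by $f$, and $f$ still has law $p$. Let $d^{f,\omega}$ be the resulting law of $z_l$. By the definition of $C_1$, we have $\sum_z\max_fd^{f,\omega}(z)\le C$. Hence

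$$\begin{aligned}\mathbb E\big[\mathbf 1\{f\in\mathcal W\}|e_l^f(z_l)|\big]&\le\mathbb E_\omega\sqrt{C\,\mathbb E_{f,f'\sim p}\Big[\mathbf 1\{f\in\mathcal W\}\sum_zd^{f',\omega}(z)e_l^f(z)^2\Big]}\\&\le\sqrt{C\,\mathbb E_{f\sim p}\Big[\mathbf 1\{f\in\mathcal W\}\sum_zD_l(z)e_l^f(z)^2\Big]}\le\alpha,\end{aligned}$$

where the first step is Lemma C.2, the second is Jensen's inequality with $D_l=\mathbb E_{f',\omega}d^{f',\omega}$, and the third is item 3 of Lemma 7.1. The first two steps hold for every set $\mathcal W$, so its dependence on the data causes no difficulty.

For the second expectation in (6), condition on $(f,\nu,h,c)$ instead. This fixes the max-player's policy, and the same argument with $C_2$ gives the bound $\alpha$. Thus ${\rm Dis}\le4H^2\alpha$. ∎

### B.3 Proof of Lemma 7.3

Suppose that $p(\mathcal W)\ge3/4$. At each $(h,z)$, at least half of $p$ lies weakly below the median, and at least half lies weakly above it. Each of these two sets meets $\mathcal W$ in mass at least $1/4$. Thus, pointwise,

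$$(f_h-\bar f_h)_+\le4\,\mathbb E_{g\sim p}\big[\mathbf 1\{g\in\mathcal W\}(f_h-g_h)_+\big],$$

$$(\bar f_h-f_h)_+\le4\,\mathbb E_{g\sim p}\big[\mathbf 1\{g\in\mathcal W\}(g_h-f_h)_+\big].$$

Insert these bounds into (2) and average over $\nu\sim\xi$ and over $s_h$ under $(\mu,\nu)$. Then sum over $h$, multiply by $\mathbf 1\{f\in\mathcal W\}$, and average over $f\sim p$.

The first term is evaluated under opening 1. The second is evaluated under opening 2, where the law of $z_h$ does not depend on $(f,g)$, so we may exchange their names. We obtain

$$\tfrac94\eta\le\mathbb E_{f\sim p}\big[\mathbf 1\{f\in\mathcal W\}{\rm FG}(f)\big]\le4\,{\rm Dis}\le16H^2\alpha\le2\eta,$$

where the first inequality holds because survivors have ${\rm FG}(f)\ge3\eta$, the third is Lemma 7.2, and the last follows from (1). This is a contradiction. ∎

### B.4 Proof of Lemma 7.4

Suppose that $f^\circ$ is removed in phase $j$. It passes on the duels, so $\widehat{\rm FG}(f^\circ)<4\eta$ and ${\rm FG}(f^\circ)<5\eta$. Also $|{\rm FG}(f^\circ)-{\rm FG}(Q^*)|\le2H^2\zeta\le\eta$. Hence $V^*-V^{\mu,\xi}<6\eta$ in that phase, and $\hat v_j>V^*-7\eta$.

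The returned phase $i$ has $\hat v_i\ge\hat v_j$. Items 1 and 2 of Lemma 7.1 give $V^{\hat\mu,\dagger}\ge\hat v_i-2\eta>V^*-9\eta$. ∎

## Appendix C. Auxiliary Lemmas

The following lemmas are versions of known results. We include proofs to fix the constants and the role of $\zeta$.

**Lemma C.1 (Regression; cf. Jin et al., 2021).** Consider the class $\mathcal F$, or the class $\mathcal G^\mu$ with the max-player following $\mu$. Collect $n$ episodes adaptively, and suppose that $n\zeta^2\le1\le\beta$. Let $\mathbb E_i$ denote expectation given the past before episode $i$. With probability at least $1-3HN^2e^{-\beta}$, the following hold for all $t\le n$.

- A hypothesis whose residuals are uniformly at most $\zeta$ in absolute value passes on the first $t$ episodes.
- If a hypothesis passes on those episodes, its residuals $e_h$ satisfy $\sum_{i\le t}\mathbb E_i[e_h(x_h^i)^2]\le88\beta$ for all $h$.

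*Proof.* Fix $h$, a function $u$ at step $h$ and a function $w$ at step $h+1$. Let $\mathcal Bw$ be the relevant backup. Define

$$\Delta_i=(u-\mathcal Bw)(x_h^i),\qquad\chi_i=r_h^i+W_w(s_{h+1}^i)-\mathcal Bw(x_h^i).$$

Then $|\Delta_i|\le2$. Given the past and $x_h^i$, the variable $\chi_i$ is centered and lies in an interval of length $2$.

By Hoeffding's lemma, $\exp\sum_{i\le t}(\pm\Delta_i\chi_i/2-\Delta_i^2/8)$ is a supermartingale for each sign. So is $\exp\sum_{i\le t}(\mathbb E_i\Delta_i^2/8-\Delta_i^2/4)$, because $e^{-y}\le1-y/2$ on $[0,1]$. Let

$$M(u)=\ell_h(u,w)-\sum_{i\le t}\chi_i^2=\sum_{i\le t}(\Delta_i^2-2\Delta_i\chi_i).$$

Ville's inequality and a union bound give, with the stated probability and for all $h,u,w,t$,

$$\tfrac12\sum\Delta_i^2-4\beta\le M(u)\le\tfrac32\sum\Delta_i^2+4\beta,\qquad\sum\mathbb E_i\Delta_i^2\le2\sum\Delta_i^2+8\beta.$$

Thus $M(u)\ge-4\beta$ for every $u$, and $M(u)\le6\beta$ whenever $\|u-\mathcal Bw\|_\infty\le\zeta$. This proves the first claim. Completeness supplies such a function for every $w$, so a passing $u$ has $M(u)\le16\beta$. Then $\sum\Delta_i^2\le40\beta$, and the second claim follows. ∎

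**Lemma C.2 (Decoupling; cf. Zhang, 2022).** Let $(q,u)$ be a random pair consisting of a distribution and a bounded function on a finite set. Suppose that $q\le\bar q$ for a fixed function $\bar q$ with $\sum_x\bar q(x)\le C$. If $q'$ has the law of $q$ and is independent of $u$, then

$$\mathbb E\sum_xq(x)|u(x)|\le\sqrt{C\,\mathbb E\sum_xq'(x)u(x)^2}.$$

*Proof.* Let $\rho=\mathbb Eq$ and omit the points where $\rho$ vanishes. By Cauchy–Schwarz, the left side is at most $(\sum_x\mathbb E[q(x)^2]/\rho(x))^{1/2}(\mathbb E\sum_x\rho(x)u(x)^2)^{1/2}$. It remains to note that $\mathbb E[q(x)^2]\le\bar q(x)\rho(x)$. ∎

**Lemma C.3 (Xie et al., 2023).** Let $q_1,\dots,q_n\le\bar q$ be distributions, with $\sum_x\bar q(x)\le C$. Let $|u_t|\le2$ satisfy $\sum_{i<t}\mathbb E_{q_i}u_t^2\le88\beta$ for all $t$. Then

$$\sum_t\mathbb E_{q_t}|u_t|\le4C+\sqrt{176\,C\beta n\log n}.$$

*Proof.* Omit the points where $\bar q$ vanishes, and let $S_t=\sum_{i<t}q_i$. For each $x$, the rounds with $S_t(x)<\bar q(x)$ carry total mass at most $2\bar q(x)$. Together they contribute at most $4C$.

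On the remaining rounds, $q_t/S_t\le1$, so $q_t/S_t\le2\log(S_{t+1}/S_t)$. The sum of $q_t(x)^2/S_t(x)$ over those rounds is therefore at most $2\bar q(x)\log n$. Cauchy–Schwarz over $(t,x)$ bounds their contribution by $\sqrt{2C\log n}\cdot\sqrt{88\beta n}$. ∎
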